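# Value-Function Certificates with No Neural Counterpart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a uniform bound on expected waiting times, the value function of a policy yields a Streett supermartingale for an ω-regular specification. This has been proposed as a way to learn neural certificates on continuous state spaces. We determine for which specifications the result survives function approximation. We give a planar linear system with integer coefficients and Gaussian noise whose value function certifies a persistence property and can be approximated uniformly to any accuracy. Yet no certificate for this property is definable in an o-minimal structure, so no polynomial or standard neural network of any size is one. The obstruction holds for every automaton and invariant, and for lexicographic and quantitative proof rules. We then prove that definable certificates exist on all definable systems meeting the uniform bound if and only if the specification is a recurrence property.

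## 1 Introduction

A Streett supermartingale is a function on the states of a stochastic system whose one-step drift proves that an ω-regular property holds almost surely [3, 12]. Abate, Contro, Giacobbe, Martínez-Suñé and Roy [1] showed that policy evaluation produces such functions. If a certain expected waiting time is uniformly bounded, the value function of a suitable reward is a certificate after a change of sign and a shift.

Their theorems concern exact value functions. On continuous state spaces they propose to fit a neural network and check the proof rule on it, and they ask how approximation errors can be corrected when the check fails [1, Sect. 6]. A correction is possible only if some network is a certificate. We show that there may be none, and we identify the specifications for which this can happen.

To treat all architectures at once we work with *tame* functions, those definable in an o-minimal structure. They include polynomials, piecewise polynomials, and feed-forward networks built from ReLU, sigmoid, tanh, softplus, GELU and softmax units.

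**Lower bound.** With independent standard Gaussian noise, the system

$$x_{t+1}=2x_t-y_t+w_t,\qquad y_{t+1}=x_t+2y_t+w'_t \tag{1}$$

satisfies $\mathsf{FG}(|x|>1)$ almost surely and meets the hypotheses of [1, Thm. 2] on the whole plane. It has no tame certificate. Even with lexicographic components and a stochastic invariant, tame functions certify no positive probability (Theorem 1). The same holds for almost every planar matrix with non-real eigenvalues outside the unit disc. A second example is stable, has a compact state space, and meets the hypotheses of both reward designs of [1] (Theorem 2).

**Characterisation.** For recurrence properties, the uniform bound yields a tame certificate on every tame system, with any noise distribution. For every other ω-regular property, a piecewise-affine system with Gaussian noise is a counterexample (Theorem 3).

The closest earlier result for stochastic systems excludes polynomial certificates for a nonlinear system that has another explicit certificate [11]. To our knowledge, ours are the first examples with non-degenerate noise that exclude all tame supermartingales.

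## 2 ω-Regular Verification with Tame Supermartingales

The policy is fixed throughout, so we describe only the closed loop.

**Definition 1 (System).** A *system* is a process $X_{t+1}=F(X_t,w_t)$ on a Borel set $S\subseteq\mathbb R^d$, with an initial distribution and a labelling $L:S\to\Sigma$ into a finite alphabet. The maps $F$ and $L$ are Borel. The noise vectors $w_t$ are i.i.d. and independent of $X_0$.

A *deterministic Streett automaton* (DSA) has a finite set $Q$ of states, all reachable from the initial state $q_0$, a transition function $\delta:Q\times\Sigma\to Q$, and finitely many pairs $(A,B)$. A run is accepting if, for each pair, it meets $A$ finitely often or $B$ infinitely often. We take $A,B\subseteq Q\times\Sigma$ to be sets of transitions, which includes state-based acceptance.

The *product chain* is $Y_t=(X_t,q_t)$, where $q_{t+1}=\delta(q_t,L(X_t))$. A product state $(x,q)$ belongs to a set of transitions if $(q,L(x))$ does. We write $Pf(y)=\mathbb E_y f(Y_1)$, and $N_t^Z$ for the number of visits to $Z$ before time $t$. An *invariant* is a Borel set $I$ of product states with $\Pr(Y_0\in I)=1$ and $\Pr_y(Y_1\in I)=1$ for all $y\in I$.

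**Definition 2 (Streett supermartingale [3, 12]).** A Borel function $W\ge0$ is a *Streett supermartingale* for $(A,B)$ on $I$ if, for some $\varepsilon>0$,

$$PW\le W-\varepsilon\mathbf 1_A\quad\text{on } I\setminus B .$$

Let $\mathrm{step}^{(A,B)}$ count the visits to $A$ before the first visit to $B$. The uniform bound of [1] asks for a finite $\bar H$ such that

$$\mathbb E_y\big[\mathrm{step}^{(A,B)}\big]\le\bar H\quad\text{for all } y\in I \text{ and all pairs } (A,B). \tag{H}$$

The second reward design of [1] pays $r_B>0$ on $B$ and $-r_A<0$ on $A\setminus B$, and it discounts by $\gamma\in(0,1)$ only on $A\cup B$. Let $V$ be its value function. By [1, Thm. 2], if (H) holds and $r_B/r_A\ge(\gamma^{-\bar H-1}-1)/(1-\gamma)$, then $r_B/(1-\gamma)-V$ is a Streett supermartingale.

The first design [1, Thm. 1] uses a constant discount. It rewards the union of $B$ and the largest absorbing subset of $(A\cup B)^c$, and it applies whenever the expected hitting time of this union is bounded on $I$.

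Our main lower bound holds for a more permissive proof rule.

**Definition 3 (Extended certificate).** An *extended certificate* on $I$ consists of a constant $\varepsilon>0$, a function $U\ge0$ and, for each pair $(A,B)$, functions $W_1,\dots,W_m\ge0$ and a level map $\ell$ into $\{1,\dots,m,\infty\}$. All these maps are Borel. At every $y\in I$ with $U(y)<1$ we require:

1. $PU(y)\le U(y)$;
2. if $y\notin B$, then $PW_j(y)\le W_j(y)-\varepsilon\mathbf 1_{\{j=\ell(y)\}}$ for all $j\le\min(\ell(y),m)$;
3. if $y\in A\setminus B$, then $\ell(y)<\infty$.

The *certified probability* is $1-\mathbb E\,U(Y_0)$.

Taking $U=0$ and $m=1$ recovers Definition 2. The case $U=0$ covers the lexicographic supermartingales of [12], viewed as sequences of scalar ones as in [18]. The case $m=1$ covers the quantitative rule of [4, Thm. 10].

**Definition 4 (Tame sets and functions [7]).** An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^d$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. Fix any such structure. Its members are called *tame*, and a function is tame if its graph is.

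There is an o-minimal structure containing $\exp$, $\log$, $\mathrm{erf}$ and the restrictions of analytic functions to compact boxes [8, 17]. Compositions of tame functions are tame, which accounts for the networks listed in Section 1.

We identify finite sets with sets of integers. A system is tame if $F$ and $L$ are. A certificate is tame if its functions $U$ and $W_j$ are. We never require $I$ or $\ell$ to be tame.

We use the following standard facts [7, Chs. 1, 3–5].

- **(T1)** Tame sets are Borel, and sets defined from them by first-order formulas are tame. A countable tame set is finite.
- **(T2)** The discontinuities of a tame function on a tame set of dimension $d$ form a set of dimension less than $d$. A nonempty tame set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$. A tame map on a set of dimension at most one has only finitely many infinite fibres.
- **(T3)** The sections $\{w:(y,w)\in Z\}$ of a tame set $Z$ form a family of finite VC dimension.

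## 3 Value Functions with No Tame Counterpart

We identify the plane with $\mathbb C$ and write $\mathbb T$ for the unit circle. The lemmas are proved in Appendix A. The first says that a tame function has only finitely many singular directions at infinity.

**Lemma 1.** *Let $f:\mathbb C\to[0,1]$ be tame. There is a finite set $\Theta\subset\mathbb T$ such that*

$$f^\infty(u)=\lim_{|z|\to\infty,\ z/|z|\to u}f(z)$$

*exists for all $u\in\mathbb T\setminus\Theta$ and is continuous there.*

The second is the common-random-numbers argument of Ng and Jordan [16], applied to tame systems.

**Lemma 2.** *Consider a tame system, a real function $\Phi$ of the first $n$ transitions of the automaton, and $\eta>0$. There are finitely many noise sequences such that the average $\hat f(y)$ of $\Phi$ over the corresponding runs from $y$ satisfies $|\hat f(y)-\mathbb E_y\Phi|\le\eta$ for all $y$. The function $\hat f$ is tame and takes finitely many values.*

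**Definition 5 (Spiral).** A *spiral* is a system $X_{t+1}=\lambda X_t+w_t$ on $\mathbb C$, with any initial distribution, such that:

- $\lambda=\rho\zeta$, where $\rho>1$ and $\zeta\in\mathbb T$ is not a root of unity;
- $w_t$ is Gaussian, and its covariance matrix has least eigenvalue $\sigma^2>0$;
- the label is $1$ on the strip $D=\{|\operatorname{Re}z|\le1\}$ and $0$ elsewhere.

Its specification is $\mathsf{FG}\,0$, which says that $D$ is visited finitely often.

**Lemma 3.** *Every spiral has the following properties.*

1. *$\Pr_z(X_t\in D)\le\rho^{1-t}/\sigma$ for all $z$ and all $t\ge1$.*
2. *Let $u\in\mathbb T$ satisfy $\zeta^tu\ne\pm i$ for all $t\ge0$, and let $X_0=ru+w$ for an independent noise sample $w$. The probability of ever visiting $D$ tends to $0$ as $r\to\infty$.*
3. *Almost surely, $\lambda^{-t}X_t$ converges to a nonzero limit.*

**Theorem 1.** *For every spiral the following hold.*

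1. ***Value function:*** *The pair $(D,\emptyset)$ satisfies (H) on $I=\mathbb C$ with $\bar H=1+\rho/(\sigma(\rho-1))$, and its value function $V$ yields a Streett supermartingale.*
2. ***Approximation:*** *$V$ is a uniform limit on $\mathbb C$ of functions that are constant on the cells of a finite polyhedral partition.*
3. ***No tame certificate:*** *For every DSA recognising $\mathsf{FG}\,0$ and every invariant, every tame extended certificate has $U(Y_0)\ge1$ almost surely. It therefore certifies no positive probability.*

The reason for part 3 is geometric. From any point of the line $\operatorname{Re}(\lambda^nz)=0$, the process is in $D$ after $n$ steps with a positive probability that does not depend on the point. A certificate must therefore have a ridge along each of these infinitely many lines, and each ridge must persist out to infinity. For the value function the ridge heights decay geometrically in $n$, so a good approximation may omit all but finitely many. By Lemma 1, a tame function must omit all but finitely many. The non-increase condition has no slack to absorb the omission.

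*Proof (Theorem 1).*

*Value function.* Summing Lemma 3(1) gives (H). We have $V=-r_A(1-v)/(1-\gamma)$, where $v(z)=\mathbb E_z\gamma^{N_\infty^D}$. Now $v=\gamma^{\mathbf 1_D}Pv$, and $v\ge\gamma^{\bar H}$ by Jensen's inequality. Hence $PV-V\ge r_A\gamma^{\bar H-1}\mathbf 1_D$. Since $V\le0$, the function $r_B/(1-\gamma)-V$ satisfies Definition 2.

*Approximation.* Replacing $N^D_\infty$ by $N^D_n$ changes $v$ by at most $\sum_{t\ge n}\rho^{1-t}/\sigma$. Apply Lemma 2 to $\gamma^{N^D_n}$. For a fixed noise sequence, $N_n^D$ is determined by finitely many linear inequalities in $X_0$.

*Set-up for part 3.* Suppose that a tame extended certificate has $\Pr(U(Y_0)<1)>0$. Put $h_0=\max(1-U,0)$ and, for each pair, $h_j=e^{-W_j}$. Each $h_j$ with $j\ge1$ is a continuous function of the tame function $1/(1+W_j)$, also at the value $0$. So Lemma 1 gives one finite set $\Theta$ outside which all the limits $h_j(\cdot,q)^\infty$ exist and are continuous.

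Let $Q_+$ be the set of automaton states that occur with positive probability at some time $t\ge1$. The past determines $q_t$, and given the past, $X_t$ has an everywhere positive density. Hence $Q_+$ is closed under transitions, and for each $q\in Q_+$ the invariant contains $(z,q)$ for almost every $z$.

Let $C$ be the set of states of $Q_+$ that lie on a cycle of $0$-transitions. Choose a multiple $n>|Q|$ of $|Q|!$ such that $i\zeta^{-n}$ and $i\zeta^{n}$ lie outside $\Theta$. This is possible because the powers of $\zeta$ are distinct. Define

$$u_*=i\zeta^{-n},\qquad \beta=0^n\,1\,0^{n-1},\qquad q^+=\delta(q,\beta).$$

For $q\in C$ we have $\delta(q,0^n)=q$ and $q^+\in C$. Call $u\in\mathbb T$ *generic* if $\zeta^tu\notin\Theta\cup\{\pm i\}$ for all $t\in\mathbb Z$. All but countably many directions are generic.

*Probes.* Let $q\in C$, let $r>0$, and let $u$ be generic or equal to $u_*$. The *probe* $(u,q,r)$ is the product chain started at $(ru+w,q)$, where $w$ is an independent noise sample. It stays in $I$ almost surely. We use the same noise for all $r$, so that

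$$X_t=r\lambda^tu+\xi_t,$$

where $\xi_t$ is a non-degenerate Gaussian that does not depend on $r$. As $r\to\infty$, we have $|X_t|\to\infty$ and $X_t/|X_t|\to\zeta^tu$.

For each outcome of the noise and all large $r$, the first $2n$ labels are as follows.

- If $u$ is generic, they are $0^{2n}$.
- If $u=u_*$, then $\zeta^tu_*=\pm i$ only for $t=n$, and $\operatorname{Re}X_n=\operatorname{Re}\xi_n$. The labels are $\beta$ on the event $|\operatorname{Re}\xi_n|\le1$, which has probability $p>0$. Otherwise they are $0^{2n}$.

We also need one fact about infinite runs, valid for the original chain and for each probe. By Lemma 3(1), almost surely $q_{kn}$ equals some $q_\infty\in C$ for all large $k$. By Lemma 3(3), $|X_{kn}|\to\infty$ and the directions of $X_{kn}$ accumulate at every point of $\mathbb T$. Hence, almost surely,

$$h_j(\cdot,q_\infty)^\infty\equiv\kappa \text{ on } \mathbb T\setminus\Theta\quad\Longrightarrow\quad\kappa\text{ is a limit point of } (h_j(Y_t))_t. \tag{2}$$

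*Negligible sets.* Let $C'\subseteq C$ be closed under $q\mapsto q^+$. Call a Borel set $Z$ of product states *negligible for $C'$* if, for each $q\in C'$ and each $u$ as above, the probability that the probe $(u,q,r)$ visits $Z$ before time $2n$ tends to $0$ as $r\to\infty$. Finite unions of negligible sets are negligible.

**Claim.** *Let $h$ be one of the functions $h_j$, let $Z$ be negligible for $C'$, and let $T$ be a Borel set such that $Ph\ge e^{\varepsilon\mathbf 1_T}h$ on $I\setminus Z$.*

*(a) For each $q\in C'$, the function $h(\cdot,q)^\infty$ is a constant $\kappa(q)$ on $\mathbb T\setminus\Theta$. Moreover, $\kappa(q)\le\kappa(q^+)$.*

*(b) If $\kappa$ is constant and positive on $C'$, then $T$ is negligible for $C'$.*

To prove the claim, consider a probe with $q\in C'$. The process $h(Y_t)e^{-\varepsilon N_t^T}$, stopped at the first visit to $Z$, is a submartingale with values in $[0,1]$. Therefore, as $r\to\infty$,

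$$\mathbb E\,h(Y_0)\le\mathbb E\big[h(Y_{2n})\,e^{-\varepsilon N^T_{2n}}\big]+o(1). \tag{3}$$

Write $g=h(\cdot,q)^\infty$. For generic $u$, bounded convergence in (3) gives $g(u)\le g(\zeta^{2n}u)$. The points $\zeta^{2nk}u$ with $k\ge0$ are generic and dense, so continuity gives $g(u)\le g(u')$ for all $u'\notin\Theta$. Since generic directions are dense, $g$ is constant outside $\Theta$.

For $u=u_*$, both $u_*$ and $\zeta^{2n}u_*$ lie outside $\Theta$. So (3) gives

$$\kappa(q)\le p\,\kappa(q^+)+(1-p)\,\kappa(q),$$

which completes (a).

In case (b), both $h(Y_0)$ and $h(Y_{2n})$ tend to $\kappa>0$ in every probe. Then (3) forces $\mathbb E\,e^{-\varepsilon N^T_{2n}}\to1$, so $\Pr(N^T_{2n}\ge1)\to0$. This proves the claim.

*The stochastic invariant.* Let $T_0=\{U\ge1\}$. Condition 1 gives $Ph_0\ge h_0$ on $I\setminus T_0$, and $h_0=0$ on $T_0$. So the claim applies to $h_0$ with $Z=\emptyset$, $T=T_0$ and $C'=C$, and it gives constants $\kappa_0(q)$.

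Along the original chain, $h_0(Y_t)$ is a bounded submartingale with positive initial mean. Its limit is therefore positive with positive probability. By (2), $\kappa_0(q)>0$ for some $q\in C$.

Iterating $q\mapsto q^+$ from this state leads to a cycle $C'$ of that map, which we now fix. By (a), $\kappa_0$ is constant and positive on $C'$. By (b), $T_0$ is negligible.

*A violated pair.* The automaton rejects $\beta^\omega$ from the states of $C'$. So there is a pair $(A,B)$ such that the transitions taken while reading $\beta$ from states of $C'$ include one in $A$ and none in $B$. These transitions include every $0$-cycle through a state of $C'$. By the description of the labels of probes, $B$ is negligible and $A$ is not.

For this pair, put

$$T_j=\{y\in I\setminus(B\cup T_0):\ell(y)=j\},\qquad Z_j=B\cup T_0\cup\dots\cup T_{j-1}\qquad(j\ge1).$$

For $j\le m$, condition 2 and Jensen's inequality give

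$$PW_j\le W_j-\varepsilon\mathbf 1_{T_j}\quad\text{and}\quad Ph_j\ge e^{\varepsilon\mathbf 1_{T_j}}h_j\qquad\text{on } I\setminus Z_j. \tag{4}$$

*Runs on which every $W_j$ is bounded.* Take a probe with $q\in C'$ and generic $u$. Optional stopping for $h_0$ shows that it avoids $T_0$ forever with probability at least $\mathbb E\,h_0(Y_0)$, which tends to $\kappa_0(q)>0$. By Lemma 3(2), we can fix $r$ so that the event $G$ of avoiding both $T_0$ and $D$ forever has positive probability. On $G$ the automaton stays on the $0$-cycle of $q$. Thus $q_\infty=q$, and $Z_1$ is never visited.

Suppose that $Z_j$ is visited finitely often, almost surely on $G$. For each $k$, condition on the run up to time $k$ and consider $W_j(Y_t)+\varepsilon N_t^{T_j}$ for $t\ge k$, stopped on entering $Z_j$. By (4) this is a nonnegative supermartingale, so it is almost surely bounded. Taking the union over $k$, almost surely on $G$ the sequence $W_j(Y_t)$ is bounded and $T_j$ is visited finitely often. Then $Z_{j+1}$ is also visited finitely often. By induction, all the sequences $W_j(Y_t)$ are bounded almost surely on $G$.

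*The contradiction.* The set $Z_1$ is negligible. Suppose that $Z_j$ is negligible, where $j\le m$. By (4) and (a), $h_j$ has constants $\kappa_j(q)$ that do not decrease around the cycle $C'$, so they are all equal. By (2) and the boundedness of $W_j(Y_t)$ on $G$, they are positive. By (b), $T_j$ is negligible, and hence so is $Z_{j+1}$.

Thus $Z_{m+1}$ is negligible. It contains $A\cap I$ by condition 3, and probes stay in $I$. So $A$ is negligible, a contradiction. ∎

The theorem also rules out tame barrier certificates for safety.

**Corollary 1.** *For a spiral, let $U\ge0$ be tame, with $U\ge1$ on $D$ and $PU\le U$ outside $D$. Then $U\ge1$ everywhere.*

*Proof.* Apply Theorem 1 to the one-state automaton with $W_1=0$ and $\ell=\infty$, starting from an arbitrary point. ∎

By Lemma 3(2), there are starting points from which $D$ is avoided forever with probability arbitrarily close to $1$. A tame barrier proves no positive lower bound from any of them. This also affects the complete decomposition of [2, Thm. 3.7]. For the pair $(D,\emptyset)$, it needs a nonempty region from which the probability of reaching $D$ is bounded away from $1$, and no tame barrier establishes such a bound.

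*Example 1.* System (1) is the spiral with $\lambda=2+i$ and $\sigma=1$. Here $\zeta^2=(3+4i)/5$ is not an algebraic integer, so $\zeta$ is not a root of unity. Theorem 1 gives $\bar H<3$.

More generally, take a real $2\times2$ matrix with non-real eigenvalues outside the unit disc, any non-degenerate Gaussian noise, and any strip centred at the origin. Unless the argument of the eigenvalues is a rational multiple of $\pi$, a linear change of coordinates gives a spiral.

Spirals escape to infinity, and the first reward design of [1] does not apply to them. The next example is stable and meets the hypotheses of both designs.

**Theorem 2.** *Let $S=\{|z|\le3\}$ and $\nu=(2+i)/5$. Consider $X_{t+1}=\nu X_t+w_t$, with $X_0$ uniform on $S$ and $w_t$ uniform on the square $R=[-1,1]^2$. Put*

$$b=\sum_{t\ge0}\big(|\operatorname{Re}\nu^t|+|\operatorname{Im}\nu^t|\big),\qquad A=\{z\in S:\operatorname{Re}z>b\}.$$

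1. ***Value functions:*** *Both reward designs apply to $(A,\emptyset)$ on $I=S$, with $\bar H=10$.*
2. ***No tame certificate:*** *There is no tame Streett supermartingale for $(A,\emptyset)$ on any invariant.*

Here every certificate must contain the largest absorbing set as a level set, up to measure zero, and that set has infinitely many edges. The second design does not need this set as an input, but its output still has to represent it.

*Proof (Theorem 2).* The disc $S$ is absorbing because $3/\sqrt5+\sqrt2<3$. Consider the Minkowski sums $K_t=\sum_{s<t}\nu^sR$ and $K=\sum_{s\ge0}\nu^sR$. The set $K$ is compact and convex, and it satisfies

$$R\subseteq K\subset S,\qquad K=K_t+\nu^tK,\qquad \max\operatorname{Re}K=b.$$

From $z$, the support of $X_t$ is $\nu^tz+K_t$.

*The absorbing set.* The set $K$ is absorbing and disjoint from $A$. If $z\notin K$, separation gives an open arc of $u\in\mathbb T$ with $\operatorname{Re}(uz)>\max\operatorname{Re}(uK)$. By Example 1, $\nu/|\nu|$ is not a root of unity, so some $\nu^t/|\nu|^t$ lies in this arc. Then

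$$\max\operatorname{Re}(\nu^tz+K_t)>\max\operatorname{Re}(\nu^tK+K_t)=b,$$

and hence $\Pr_z(X_t\in A)>0$. So $K$ is the largest absorbing subset of $S\setminus A$.

Since $|\nu z|<1.35$ on $S$, each step lands in $R$ with probability at least $(0.65/2)^2>1/10$. The expected hitting time of $K$ is therefore at most $10$, and so is the expected number of visits to $A$. This proves part 1.

*A certificate defines $K$.* Let $W$ be a tame Streett supermartingale on an invariant $I$. The set $I$ has full Lebesgue measure in $S$. By (T2), $W$ is continuous on a dense open subset $O$ of the interior of $K$.

Fix $x\in K$ and $\eta>0$, and choose $t$ with $3|\nu|^t<\eta$. Then $K_t$ has a point within $\eta$ of $x$. So $\Pr_z(|X_t-x|<3\eta)$ has a positive lower bound that is uniform in $z\in S$. It follows that, from any start, every neighbourhood of $x$ is almost surely visited infinitely often.

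From $z\in I$, the nonnegative supermartingale $W(X_t)$ converges almost surely. Its limit must equal $W(x)$ for each $x\in O$. So $W$ is a constant $c$ on $O$, and the limit is $c$. Fatou's lemma, applied to $W(X_t)+\varepsilon N_t^A$, gives

$$W(z)\ge c+\varepsilon\,\mathbb E_zN^A_\infty>c\qquad\text{for } z\in I\setminus K.$$

The interior of $\{W=c\}$ therefore contains $O$ and is contained in $K$. Its closure is $K$, so $K$ is tame.

*The set $K$ is not tame.* Consider the directions in which the supporting line of $K$ touches it in more than one point. They include every $\nu^t/|\nu|^t$, because the summand $\nu^tR$ has an edge with this normal. They form a countable set, because the perimeter of $K$ is finite. If $K$ were tame, this countably infinite set would be tame, contradicting (T1). ∎

## 4 The Specifications That Admit Tame Certificates

A *recurrence property* is a language recognised by a deterministic Büchi automaton [15]. A *loop* of a DSA is the set of transitions of a nonempty closed walk. It is *accepting* if, for each pair, it meets $B$ or misses $A$, and it is *rejecting* otherwise. By Landweber's theorem [13], a DSA recognises a recurrence property if and only if no rejecting loop contains an accepting loop.

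The next lemma turns (H), which counts only visits to the sets $A$, into a bound on elapsed time.

**Lemma 4.** *Assume (H). Let $\Delta$ be a set of transitions such that every loop contained in $\Delta$ is rejecting, and let $\tau=\inf\{t\ge0:Y_t\notin\Delta\}$. There is an $n$ such that $\Pr_y(\tau>n)\le1/2$ for all $y\in I$.*

**Theorem 3.** *Let $\mathcal A$ be a DSA.*

1. ***Recurrence:*** *Suppose that $\mathcal A$ recognises a recurrence property. For every tame system and every invariant satisfying (H), each pair of $\mathcal A$ has a tame Streett supermartingale that takes finitely many values.*
2. ***All other properties:*** *Otherwise, there is a piecewise-affine system with Gaussian noise, and an invariant satisfying (H) for $\mathcal A$, on which no tame extended certificate certifies a positive probability. This failure holds for every DSA with the same language and every invariant.*

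In part 1, the automaton alone divides the states outside $B$ into two kinds. On the first kind the drift can be made uniformly strict, which absorbs approximation errors. On the second the certificate can be kept exactly constant.

*Proof (Theorem 3).*

*Recurrence.* Fix a pair $(A,B)$. Delete the transitions in $B$ and consider the strongly connected components of what remains. A remaining transition is *internal* if both its ends lie in one component. Let $\Delta$ consist of the internal transitions of those components that have an internal transition in $A$.

The internal transitions of such a component form a rejecting loop. By Landweber's theorem, every loop contained in $\Delta$ is rejecting. Take $\tau$ and $n$ from Lemma 4 and put $f(y)=\mathbb E_y\min(\tau,n)$. For $y\in I\cap\Delta$,

$$Pf(y)=\mathbb E_y\min(\tau-1,n)=f(y)-\Pr\nolimits_y(\tau\le n)\le f(y)-\tfrac12 .$$

Let $\hat f$ be the average given by Lemma 2 for $\Phi=\min(\tau,n)$ and $\eta=1/8$. Then $0\le\hat f\le n$, the function $\hat f$ vanishes outside $\Delta$, and $P\hat f\le\hat f-1/4$ on $I\cap\Delta$.

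Let $\mathrm{rk}(q)$ be the number of states reachable from $q$ without using $B$, and define

$$W(x,q)=(n+1)\,\mathrm{rk}(q)+\hat f(x,q).$$

For $y\in I\setminus B$ there are three cases.

- **The transition is in $\Delta$.** The rank is unchanged, so $PW(y)\le W(y)-1/4$.
- **It is not internal.** The rank drops, so $PW(y)\le W(y)-1$.
- **It is internal and not in $\Delta$.** Then it is not in $A$, and no transition of $\Delta$ starts in its component. So $\hat f$ vanishes at $y$ and at every successor, and $PW(y)=W(y)$.

Thus $W$ satisfies Definition 2 with $\varepsilon=1/4$.

*All other properties.* Take a rejecting loop that contains an accepting loop, and a state $q$ on the accepting one. Let $v$ be a nonempty word leading from $q_0$ to $q$. Let $v_0$ and $v_1$ be words leading from $q$ to $q$ that use exactly the accepting and the rejecting loop, respectively. A word $v\,v_{b_1}v_{b_2}\cdots$ is accepted if and only if finitely many $b_j$ equal $1$.

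Attach to system (1) a finite transducer that reads one label and outputs one letter per step. It first outputs the block $v$. After each block it outputs $v_1$ if it read a $1$ during that block, and $v_0$ otherwise. With the transducer state as an extra coordinate and its output as the label, this is a piecewise-affine system.

Let $I$ allow every point of the plane and every jointly reachable combination of transducer and automaton states. Let $\Lambda$ be the greatest block length, and consider a pair $(A,B)$.

- If the accepting loop meets $B$, every block after $v$ does too. Hence $\mathrm{step}^{(A,B)}\le2\Lambda$.
- Otherwise the accepting loop misses $A$. Then $A$ occurs only in the current block, the next block, and at most one block per visit to $D$. Hence $\mathrm{step}^{(A,B)}\le\Lambda(2+N_\infty^D)$.

So (H) holds with $\bar H=5\Lambda$.

Finally, compose the transducer with any DSA for the same language. The reachable part of the result is a DSA for $\mathsf{FG}\,0$. A tame extended certificate for the new system is therefore one for the spiral, and Theorem 1 applies. ∎

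## 5 Related Work

*Supermartingales for ω-regular properties.* Streett supermartingales were introduced in [3] and extended in [4, 12, 18]. The completeness theorems of [2, 4, 12], like the theorems of [1], place no restriction on the form of the certificate. Neural certificates have been developed for simpler objectives such as stability [14]. Theorem 1 shows that the completeness of Definition 2 for positive recurrence [12, Thm. 3.6] fails for every tame template class, and that allowing a loss in probability does not restore it.

*Systems without simple certificates.* Ahmadi, Krstic and Parrilo [5] gave a stable polynomial vector field with no polynomial Lyapunov function. Kordabad, Majumdar, Motwani and Soudjani [11] adapted it to almost-sure reachability. Both examples are nonlinear and have explicit non-polynomial certificates.

Almagor, Chistikov, Ouaknine and Worrell [6] studied o-minimal invariants of deterministic linear loops. The idea of setting a dense rotation against o-minimal finiteness appears in their work. Their arguments concern invariant sets, whereas the invariants of a spiral all have full measure, so our obstruction has to come from the drift inequalities. Infinite Minkowski sums with infinitely many faces, as in Theorem 2, are known as reachable sets of linear control systems [10].

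*Simulation with fixed noise.* Ng and Jordan [16] fixed the noise sequences in order to estimate values uniformly over a policy class. Lemma 2 uses their idea with the initial state as the parameter.

## 6 Towards Neural Certificates Beyond Recurrence

The value-function theorem of [1] has a tame counterpart exactly for recurrence properties. For any other property, the check can fail for every network even though the policy is correct and the uniform bound holds. On the spiral, this happens while the approximation error can be made arbitrarily small.

*On the scope of the results.* Theorem 1 holds for almost all parameters in an open set, but uses an unbounded state space. Theorem 2 has a compact state space, but its threshold is tuned and it concerns only Definition 2. Theorem 3(1) gives a certificate with finitely many values. It does not promise a continuous one or an efficient check.

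*Beyond the lower bound.* Our proofs do not cover monitors with real-valued memory, the weakly non-negative certificates of [18], or periodic activations on unbounded inputs. Whether any of these gives a checkable class of certificates that is complete under (H) is open.

## A Proofs

*Proof (Lemma 1).* Define the tame function $g(s,u)=f(u/s)$ on the cylinder $(0,1)\times\mathbb T$. By (T2), its discontinuities form a set of dimension at most one, whose closure contains only finitely many points $(0,u)$. For every other $u$, the function $g$ is continuous on all sufficiently small sets $(0,\eta)\times J$, where $J$ is an arc around $u$. These sets are connected, so the cluster values of $g$ at $(0,u)$ form a nonempty interval.

Let $\Gamma$ be the graph of $g$. A number $c$ is a cluster value at $(0,u)$ exactly when $(0,u,c)\in\overline\Gamma\setminus\Gamma$. By (T2), this set has dimension at most one, so the set of cluster values is finite for all but finitely many $u$.

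Outside a finite set $\Theta$ there is therefore exactly one cluster value, which is the required limit. Since the limit is taken jointly in $s$ and $u$, it is continuous on $\mathbb T\setminus\Theta$. ∎

*Proof (Lemma 2).* For each sequence $\alpha$ of $n$ transitions, the set of tuples $(y,w_0,\dots,w_{n-1})$ that produce $\alpha$ is tame. By (T3), its sections indexed by $y$ have finite VC dimension. As sections of a Borel set, they meet the measurability requirement of the Vapnik–Chervonenkis theorem [9]. So along i.i.d. noise sequences, the empirical frequency of $\alpha$ converges almost surely to its probability, uniformly in $y$.

There are finitely many sequences $\alpha$, so some finite sample gives the required accuracy. The resulting $\hat f$ is a finite linear combination of indicators of tame sets. ∎

*Proof (Lemma 3).* We have $X_t=\lambda^tX_0+\sum_{s<t}\lambda^{t-1-s}w_s$.

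(1) Given $X_0$, the variable $\operatorname{Re}X_t$ is Gaussian with variance at least $\sigma^2\rho^{2(t-1)}$. It lies in $[-1,1]$ with probability at most $2\rho^{1-t}/(\sqrt{2\pi}\,\sigma)\le\rho^{1-t}/\sigma$.

(2) For each $t$ we have $|\operatorname{Re}(r\lambda^tu)|\to\infty$, so $\Pr(X_t\in D)\to0$. By (1) and dominated convergence, the sum of these probabilities tends to $0$.

(3) The series $X_0+\sum_{s\ge0}\lambda^{-1-s}w_s$ converges almost surely. Its sum has a density, because the summand $\lambda^{-1}w_0$ has one and is independent of the rest. ∎

*Proof (Lemma 4).* Let the pairs be $(A_1,B_1),\dots,(A_k,B_k)$. Call a finite walk *$M$-fair* if, for every $i$, each of its segments that avoids $B_i$ takes transitions in $A_i$ at most $M$ times. We claim that an $M$-fair walk in $\Delta$ that meets at most $j$ of the sets $A_i$ has at most $(|Q|(M+1))^{j+1}$ positions.

Form the graph of the transitions used by the walk. Its strongly connected components divide the walk into at most $|Q|$ segments. The transitions of a nonempty segment form a loop contained in $\Delta$, so the segment meets some $A_i$ and avoids $B_i$.

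If $j=0$, every segment is therefore a single position. Otherwise, deleting the at most $M$ occurrences of $A_i$ divides the segment into at most $M+1$ fair walks. Each meets at most $j-1$ of the sets, and the claim follows by induction.

Let $a$ be a positive integer with $a\ge2\bar H$. Markov's inequality gives $\Pr_y(\mathrm{step}^{(A_i,B_i)}\ge a)\le1/2$ on $I$. Applying the strong Markov property just after every $a$-th counted visit gives

$$\Pr\nolimits_y\big(\mathrm{step}^{(A_i,B_i)}\ge sa\big)\le2^{-s}\qquad(s\ge1).$$

Put $M=sa$ and $n=(|Q|(M+1))^{k+1}$. If $\tau>n$, the first $n$ transitions form a walk in $\Delta$ that is not $M$-fair. So for some $i$ and some time $t<n$, the count $\mathrm{step}^{(A_i,B_i)}$ from time $t$ exceeds $M$. A union bound gives $\Pr_y(\tau>n)\le kn2^{-s}$. Since $n$ is polynomial in $s$, this is at most $1/2$ for large $s$. ∎
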